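\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\rank}{\mathrm{R}}
\newcommand{\Nm}{\mathrm{N}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bfseries A computer-free proof that the real tensor rank of\\
octonion multiplication lies between 18 and 25}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
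How many real multiplications does a bilinear algorithm need to multiply two
octonions? Jain (2026) showed that this number, the real rank of the structure
tensor $T_\OO$, satisfies
\[
  18\;\le\;\rank_\R(T_\OO)\;\le\;25 .
\]
His upper bound rests on a numerical solution of $512$ cubic equations and a
certificate of about $2.6\times10^5$ rational numbers. We prove both bounds by
hand. For the upper bound we give a decomposition in closed form. Six sums
over the cube roots of unity, of three products each, account for three of the
four quaternion products in the Cayley--Dickson formula, and what is left is a
$4\times4\times4$ tensor that takes seven more. For the lower bound, a single
evaluation at a pair of complex zero divisors replaces the substitution
induction and the rank estimate for pencils.
\end{abstract}

\section{Introduction}

The rank $\rank_\R(T_A)$ of a finite-dimensional real algebra $A$ is the
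smallest $r$ for which its product can be written as
\begin{equation}\label{eq:alg}
  xy=\sum_{s=1}^r f_s(x)\,g_s(y)\,w_s ,
\end{equation}
with real linear forms $f_s,g_s$ and vectors $w_s\in A$. It counts the
essential multiplications in the best bilinear algorithm for $A$ \cite{BCS}.
Its value is $3$ for $\C$ \cite{deGroote} and $8$ for $\HH$
\cite{HowellLafon}. The value for the octonions $\OO$ has not been determined.

A theorem of Fiduccia and Zalcstein \cite{FZ} on algebras without zero divisors
gives the lower bound $15$, and an algorithm of Cariow and Cariowa
\cite{Cariow} gives the upper bound $30$. Jain \cite{Jain} improved these to
\[
  18\ \le\ \rank_\R(T_\OO)\ \le\ 25 .
\]
He reaches $18$ by six applications of the substitution lemma, followed by a
normalization of the remaining pencil and a theorem on its rank. He reaches
$25$ by finding an approximate decomposition numerically and running a Krawczyk
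test, which shows that an exact decomposition lies nearby but gives no formula
for it. We know of no other proof of the bound $25$; the later algorithms of
Lemley \cite{Lemley} address the growth of the cost along the Cayley--Dickson
tower. The purpose of this note is to prove Jain's two bounds more simply. We
do not narrow the interval.

Our lower bound is a condensed form of Jain's argument. It keeps his
restriction of the left factor to a plane and his count of half the dimension,
but over $\C$ these take one paragraph and need no lemmas. Our upper bound is
independent of his. We write $\OO=\HH\oplus\HH$ and use products that serve
three quaternion multiplications at once. Most of the unwanted terms disappear
when the second copy of $\HH$ is rotated through the cube roots of unity, and
those that do not cancel are merged with the fourth quaternion multiplication.
Sharing products and correcting afterwards is the idea of Pan's trilinear
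aggregation \cite{Pan}. Decompositions made of group orbits, or invariant under
cyclic permutation of the factors, are also familiar from matrix
multiplication \cite{GM,BILR}.

Neither proof relies on a cited rank bound or on a machine computation. Every
identity that is needed is expanded in the text.

\subsection*{Notation and conventions}
An octonion is a pair of quaternions, with product
\begin{equation}\label{eq:CD}
  (a,u)(b,v)=(ab-\bar v u,\ va+u\bar b).
\end{equation}
In an orthonormal basis, write $\Nm(x)=\sum x_i^2$ and let $L_x$ be the matrix
of $y\mapsto xy$. The law $\Nm(xy)=\Nm(x)\Nm(y)$ says that
$L_x^\top L_x=\Nm(x)I$. Since the pairing $\re(xy)$ is nondegenerate,
$\rank_\R(T_\OO)$ is also the real rank of the trilinear form
\[
  T(x,x',x'')=\re\big((xx')x''\big).
\]

If $p,q,r$ are $\R$-linear forms on $\OO$, with real or complex values, the
word $pqr$ denotes the trilinear form $p(x)q(x')r(x'')$. Thus \emph{the order
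of the letters matters}, and a word in three real forms has rank at most one.
We write $p^3=ppp$, and use square brackets for the cyclic sum
\[
  [pqr]=pqr+qrp+rpq ,
\]
extended linearly. A symmetric trilinear form is determined by its restriction
to the diagonal $x=x'=x''$, where the letters commute and $[pqr]$ becomes
$3pqr$.

\section{The lower bound}

\begin{theorem}\label{thm:lower}
$\rank_\R(T_\OO)\ge18$.
\end{theorem}

The complexified octonions have zero divisors. If an algorithm is too short,
some pair of them annihilates every one of its products, and taking a real
part then makes an invertible matrix singular.

\begin{proof}
Suppose that \eqref{eq:alg} holds with $r\le17$. The $w_s$ span $\OO$, so we
can partition the indices into sets $S_0,S_1,S_2$ such that
$(w_s)_{s\in S_0}$ is a basis, $|S_1|\le6$ and $|S_2|\le3$. Both
\eqref{eq:alg} and $L_x^\top L_x=\Nm(x)I$ are polynomial identities, so they
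remain true for vectors in $\C^8$.

Choose orthonormal $u,v\in\R^8$ on which every $f_s$ with $s\in S_1$ vanishes,
and put $\xi=u+\sqrt{-1}\,v$. Then $\Nm(\xi)=0$, so $L_\xi^\top L_\xi=0$ and
$\rk L_\xi\le 8-\rk L_\xi$. The kernel of $L_\xi$ therefore has dimension at
least $4$, and contains a vector $\eta\neq0$ on which every $g_s$ with
$s\in S_2$ vanishes. Now
\[
  0=L_\xi\eta=\sum_{s\in S_0}f_s(\xi)\,g_s(\eta)\,w_s ,
\]
so $f_s(\xi)g_s(\eta)=0$ for $s\in S_0$, and hence for all $s$. As $f_s(u)$ is
the real part of $f_s(\xi)$, it follows that $f_s(u)g_s(\eta)=0$ for all $s$.
Thus $L_u\eta=0$, contradicting $L_u^\top L_u=I$.
\end{proof}

Jain's other lower bounds come from changing the sizes of the three sets.

\begin{theorem}\label{thm:uniform}
Let $A$ be a real normed division algebra of even dimension $n$. Its
multiplication, with the left factor restricted to a subspace of dimension
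$d\ge2$, has real rank at least $\frac32n+d-2$. In particular
$\rank_\R(T_A)\ge\frac52n-2$.
\end{theorem}

\begin{proof}
The $w_s$ still span $A$, because $L_x$ is invertible for real $x\ne0$. Given
a shorter algorithm, repeat the preceding proof with $|S_0|=n$,
$|S_1|\le d-2$ and $|S_2|\le n/2-1$, taking $u,v$ in the subspace.
\end{proof}

\section{The upper bound}

Let $x=(a,u)$, $x'=(b,v)$ and $x''=(c,w)$. By \eqref{eq:CD} and the identity
$\re(\bar wu\bar b)=\re(\bar uwb)$,
\[
  T=\re(abc)-\re(\bar wva)-\re(\bar uwb)-\re(\bar vuc).
\]
The last three terms are cyclic shifts of one another, so
\begin{equation}\label{eq:split}
  T=Q-[M],\qquad Q=\re(abc),\qquad M=\re(\bar wva).
\end{equation}
Identify $\C$ with $\R+\R i\subset\HH$, and put $\theta=\sqrt3\,i$ and
$\omega=(-1+\theta)/2$, a primitive cube root of unity. As coordinates of an
octonion $(a,u)$ we use the real forms $e,f,g,h$ and the complex forms $X,Y$
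defined by
\[
  a=V+Wj,\qquad V=(e-f)+\theta g,\qquad W=h+\theta(e+f),\qquad u=Y+Xj .
\]
Right multiplication by $V+Wj$ sends $Y+Xj$ to $(VY-\bar WX)+(WY+\bar VX)j$,
and $M$ is the inner product of $va$ with $w$. Hence
\begin{equation}\label{eq:M}
  M=\re\big(V\,Y\bar Y+\bar V\,X\bar X+W\,Y\bar X-\bar W\,X\bar Y\big).
\end{equation}
The components of $a$ along $1,i,j,k$ are $e-f$, $\sqrt3\,g$, $h$,
$\sqrt3\,(e+f)$, so the relations $i^2=j^2=k^2=ijk=-1$ give
\begin{equation}\label{eq:Q}
\begin{split}
  Q={}&(e-f)^3-3\big[(e-f)(e+f)(e+f)\big]\\
      &-\big[(e-f)(3gg+hh)\big]-3\big[(e+f)(gh-hg)\big].
\end{split}
\end{equation}

We first compute $[M]$ with $18$ products, up to an error that involves only
$a,b,c$. The error can be any positive multiple of
\[
  S=\big[e(g+h)(g-h)\big]+4(f+g)^3+4(f-g)^3+e^3 .
\]

\begin{proposition}\label{prop:18}
For every $t>0$, the form $[M]+tS$ has real rank at most $18$.
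\end{proposition}

\begin{proof}
For real forms $p,q,r$, complex forms $\alpha,\beta,\gamma$ and a real number
$\lambda\ne0$, the form
\[
  \Gamma=\frac1{6\lambda}\sum_{\nu=0}^2
  \big(\lambda p+2\re(\omega^\nu\alpha)\big)
  \big(\lambda q+2\re(\omega^\nu\beta)\big)
  \big(\lambda r+2\re(\omega^\nu\gamma)\big)
\]
has real rank at most $3$. Write
$2\re(\omega^\nu\alpha)=\omega^\nu\alpha+\omega^{-\nu}\bar\alpha$, do the same
for $\beta$ and $\gamma$, and expand. A term survives the sum only if its
exponent of $\omega^\nu$ is $0$ or $\pm3$, so
\begin{equation}\label{eq:Gamma}
  \Gamma=\frac{\lambda^2}{2}\,pqr
  \;+\;\re\big(p\beta\bar\gamma+\bar\alpha q\gamma+\alpha\bar\beta r\big)
  \;+\;\frac1\lambda\re(\alpha\beta\gamma).
\end{equation}
Put $\mu=\sqrt{2t}$ and make the following four choices.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc|ccc|c}
 & p & q & r & \alpha & \beta & \gamma & \lambda\\ \hline
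\Gamma_1 & e & g+h & g-h & X & Y+\theta X & Y-\theta X & \mu\\
\Gamma_2 & f+g & f+g & f+g & Y+X & \bar\omega(Y+X) & \omega(Y+X) & -2\mu\\
\Gamma_3 & f-g & f-g & f-g & Y-X & \omega(Y-X) & \bar\omega(Y-X) & 2\mu\\
\Gamma_4 & 4e & 4e & 4e & X & X & X & -\mu/8
\end{array}
\]
We claim that
\begin{equation}\label{eq:18}
  [\Gamma_1]+\Gamma_2+\Gamma_3+\Gamma_4=[M]+tS .
\end{equation}
This suffices, as the left side has rank at most $9+3+3+3=18$. We add up the
three terms of \eqref{eq:Gamma} separately.

The first terms sum to $tS$, directly from the table.

The last terms sum to $\mu^{-1}$ times the real part of
\[
  \big[X(Y+\theta X)(Y-\theta X)\big]
  -\tfrac12\big((Y+X)^3-(Y-X)^3\big)-8X^3 .
\]
Since $\theta^2=-3$ and $[XXY]=[XYX]$, this is
$\big([XYY]+9X^3\big)-\big([XYY]+X^3\big)-8X^3=0$.

The middle terms sum to $\re[M']$, where, rotating each word so that its real
letter comes first,
\begin{align*}
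  M'={}&e(Y+\theta X)(\bar Y+\theta\bar X)+(g+h)(Y-\theta X)\bar X
        +(g-h)X(\bar Y-\theta\bar X)\\
      &+\omega(f+g)(Y+X)(\bar Y+\bar X)
        +\bar\omega(f-g)(Y-X)(\bar Y-\bar X)+4eX\bar X .
\end{align*}
Using $\omega(f+g)+\bar\omega(f-g)=-f+\theta g$ and
$\omega(f+g)-\bar\omega(f-g)=\theta f-g$, we read off the coefficients:
\begin{align*}
  Y\bar Y:&\quad e+(-f+\theta g)=V,\\
  X\bar X:&\quad -3e-2\theta g+(-f+\theta g)+4e=\bar V,\\
  Y\bar X:&\quad \theta e+(g+h)+(\theta f-g)=W,\\
  X\bar Y:&\quad \theta e+(g-h)+(\theta f-g)=-\bar W .
\end{align*}
Thus $\re M'=M$ by \eqref{eq:M}, which proves \eqref{eq:18}.
\end{proof}

This leaves $Q+tS$, with $t$ at our disposal. For a suitable $t$ it is, up to a
scalar, one cube plus a form of the following kind.

\begin{lemma}\label{lem:6}
For real forms $\varphi,\ell,p,q$ and a number $\varepsilon>0$, the form
\[
  \varphi^3+\big[\varphi(pp+\varepsilon qq)\big]+\big[\ell(p+q)(p-q)\big]
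\]
has real rank at most $6$.
\end{lemma}

\begin{proof}
Put $\kappa=\sqrt{1+3\varepsilon}$, $\sigma=\sqrt{\varepsilon(1+\kappa^2)}$ and
\[
  C=\frac{(\kappa\varphi+p+\sigma q)^3+(\kappa\varphi+p-\sigma q)^3
          +2\kappa(\varphi-\kappa p)^3}{2\kappa(1+\kappa^2)} .
\]
On the diagonal the numerator is
$2\kappa(1+\kappa^2)(\varphi^3+3\varphi p^2)+2(1-\kappa^4)p^3
+6\sigma^2(\kappa\varphi+p)q^2$, so there $C$ equals
$\varphi^3+3\varphi(p^2+\varepsilon q^2)-3\varepsilon\kappa^{-1}p(p^2-q^2)$.
Since $[p(p+q)(p-q)]=3p^3-[pqq]$ is symmetric, it follows that
\[
  C=\varphi^3+\big[\varphi(pp+\varepsilon qq)\big]
    -\varepsilon\kappa^{-1}\big[p(p+q)(p-q)\big].
\]
The given form is therefore
$C+\big[(\ell+\varepsilon\kappa^{-1}p)(p+q)(p-q)\big]$, a sum of $3+3$
products.
\end{proof}

\begin{proposition}\label{prop:7}
For $t=3+\frac92\sqrt2$, the form $Q+tS$ has real rank at most $7$.
\end{proposition}

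\begin{proof}
We have $S=e^3+8f^3+\big[(e+8f)gg-ehh-e(gh-hg)\big]$. Together with
\eqref{eq:Q} this gives
\begin{equation}\label{eq:rem}
  Q+tS=E+\big[\ell_1gg+\ell_2hh-\ell_3(gh-hg)\big],
\end{equation}
where
\[
  \ell_1=(t-3)e+(8t+3)f,\qquad \ell_2=-(t+1)e+f,\qquad \ell_3=(t+3)e+3f,
\]
and $E$ is the symmetric form whose value on the diagonal is
\[
  (e-f)^3-9(e-f)(e+f)^2+t(e^3+8f^3)=(t-8)e^3-12e^2f+12ef^2+(8t+8)f^3 .
\]
Put
\[
  \delta=1+\sqrt2,\qquad \varphi=(\sqrt2-2)e+(2+2\sqrt2)f,\qquad \psi=e-4f .
\]
On the diagonal,
\[
  \varphi^3+\psi^3=(14\sqrt2-19)e^3+(24-12\sqrt2)(ef^2-e^2f)+(40\sqrt2-8)f^3
  =(2-\sqrt2)E ,
\]
so $E=\frac{\delta}{\sqrt2}(\varphi^3+\psi^3)$. Next,
\begin{align*}
  \tfrac{9\delta}{\sqrt2}\varphi+\tfrac3\delta\ell_3
   &=\big(-9e+(36+27\sqrt2)f\big)
     +\big((9+\tfrac92\sqrt2)e+(9\sqrt2-9)f\big)=\ell_1,\\
  \tfrac1{\sqrt2}\varphi-\tfrac\delta3\ell_3
   &=\big((1-\sqrt2)e+(2+\sqrt2)f\big)
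     -\big((5+\tfrac72\sqrt2)e+(1+\sqrt2)f\big)=\ell_2 .
\end{align*}
Substitute these three expressions into \eqref{eq:rem}. With $p=3g$ and
$q=\delta h$ the result is
\[
  Q+tS=\frac{\delta}{\sqrt2}
       \Big(\psi^3+\varphi^3+\big[\varphi(pp+\delta^{-3}qq)\big]\Big)
       +\frac1{3\delta}\big[\ell_3(p+q)(p-q)\big].
\]
The term in $\psi^3$ is one product, and by Lemma~\ref{lem:6} the rest needs at
most six.
\end{proof}

\begin{theorem}\label{thm:upper}
$\rank_\R(T_\OO)\le25$.
\end{theorem}

\begin{proof}
By \eqref{eq:split}, $T=(Q+tS)-([M]+tS)$. For $t=3+\frac92\sqrt2$,
Propositions~\ref{prop:7} and~\ref{prop:18} bound the rank by $7+18$.
\end{proof}

The value of $t$ comes from one condition. In \eqref{eq:rem} the binary cubic
$E$ is a sum of two cubes, and the coefficients of $gg,gh,hg,hh$ form a
$2\times2$ matrix that depends linearly on $(e,f)$. We ask that this matrix
have rank one on the line $\varphi=0$ where one of the two cubes vanishes. That
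rank-one matrix is the factor $(p+q)(p-q)$ above.

\begin{remark}
Jain uses a second numerical certificate to show that $\rank_\R(\tau)=7$, where
$\tau$ is quaternion multiplication with left factor in
$U=\operatorname{span}(1,i,j)$. This certificate can be dispensed with too.
Theorem~\ref{thm:uniform} with $n=4$ and $d=3$ gives $\rank_\R(\tau)\ge7$.
Conversely, take an algorithm \eqref{eq:alg} for $\HH$ with $r=8$
\cite{HowellLafon}. Left multiplications by unit quaternions are orthogonal and
act transitively on the unit sphere, hence on hyperplanes, so $f_1$ vanishes on
$zU$ for some unit quaternion $z$. For $x\in U$, the formula
$xy=z^{-1}\big((zx)y\big)$ then uses only seven products.
\end{remark}

\end{document}
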